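\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Om}{\Omega}
\newcommand{\pa}{\partial}
\newcommand{\la}{\lambda}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\adj}{adj}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Turnpike at small viscosity]{Turnpike property for the Navier--Stokes equations at small viscosity with controls in negative Sobolev spaces}
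\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the long-time and the stationary velocity tracking problems for the Navier--Stokes equations in two and three dimensions, when the control acts on the whole domain and is measured in $H^{-s}$. We take $0<s\le1$ on the torus, and $1/2<s\le1$ in a bounded domain with the no-slip condition. For every $L^2$ target and every admissible $H^2$ initial velocity, we prove a turnpike property in time average, up to an error which tends to zero with the viscosity. No smallness of the data is needed, and for the Euler equations the error is absent. On the three-dimensional torus, stationary controls are also asymptotically optimal for a general class of nonconvex running costs of quadratic growth. The last statement is false in dimension two and for $s=0$, and the first is false for $s=0$ on the two-dimensional torus.
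\end{abstract}

\maketitle

\section{Introduction}

Flows are often optimized with a stationary model, although they are operated in time. This is legitimate if no time-dependent strategy does appreciably better over a long horizon, and if the optimal controls stay close to the stationary one for most of the time. Such behavior is called the \emph{turnpike property}. We study it for the system
\begin{equation}\label{NS}
y_t-\mu\Delta y+(y\cdot\nabla)y+\nabla p=u,\qquad \Div y=0,\qquad y(0)=y_0,
\end{equation}
and the functional
\begin{equation}\label{J}
J^T=\frac12\int_0^T\|y(t)-z\|_{L^2}^2\,dt+\frac k2\int_0^T\|u(t)\|_{H^{-s}}^2\,dt .
\end{equation}

Our starting point is the work of Zamorano \cite{Z}, who treats the plane and $s=0$. He obtains a local exponential turnpike for the optimality system, provided that the viscosity dominates the stationary optimal state and the tracking error is small. He also proves the convergence of time-independent optimal controls of size $O(\mu^2)$. The application that motivates \cite{Z} is aerodynamic design with stationary Navier--Stokes or Euler models, and it lies at the opposite end of the range of Reynolds numbers. Here we consider that end: the target is arbitrary and $\mu$ is small or zero.

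Let $I^T_\mu$ and $I_\mu$ be the optimal values of the evolutionary and stationary problems. Let the dimension be two or three, with $0<s\le1$ on the torus or $1/2<s\le1$ in a bounded domain. Both ranges include the usual energy norm $V'$ for forces. Our main result, Theorem \ref{main}, says that for all $z\in L^2$, $k>0$ and $y_0$ in the domain of the Stokes operator, optimal or almost optimal controls $u^T_\mu$ satisfy
\[
\Big|\frac{I^T_\mu}{T}-I_\mu\Big|+\frac1T\int_0^T\|u^T_\mu(t)-\bar u\|_{H^{-s}}^2\,dt\le \frac CT+\varepsilon(\mu),
\qquad \lim_{\mu\to0}\varepsilon(\mu)=\varepsilon(0)=0 .
\]
The constant $C$ does not depend on $\mu$ or $T$. The control $\bar u$ is the unique optimal control of a convex problem, and the stationary optimal controls converge to it. The states obey a similar estimate in a weighted $L^2$ seminorm. Theorem \ref{const} is the counterpart for time-independent controls with a free initial state.

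On the three-dimensional torus the conclusion about values and controls extends to running costs of quadratic growth which satisfy a Lipschitz condition and need not be convex (Theorem \ref{general}). For $s\in[0,1]$, Theorem \ref{sharp} shows that this extension holds on $\T^d$ if and only if $d=3$ and $s>0$. It also shows that the result for \eqref{J} holds on $\T^2$ if and only if $s>0$.

The mechanism is the following. As observed in \cite{Z}, the nonlinearity is quadratic, so the Hessian of the Lagrangian depends only on the adjoint state $q$. Its part in $y$ is the matrix $\Id+\nabla q+\nabla q^{\top}$, and smallness assumptions serve to control the contribution of $q$. We show that in the inviscid limit optimality itself makes this matrix nonnegative. A negative direction would make it profitable to create a Reynolds stress, and \emph{stationary} flows can produce the effect of any Reynolds stress, with no more kinetic energy than the stress contains. This last fact, Theorem \ref{real}, is the core of the paper.

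Turnpike theory for partial differential equations was developed by Porretta and Zuazua \cite{PZ}; see the survey \cite{GZ}. The semilinear result of \cite{TZZ} is local and needs a small adjoint state. Arbitrary initial data with small targets are treated by Pighin \cite{P} for semilinear heat equations, and by Tr\'elat, Zeng and Zhang \cite{TZeZ} for the Burgers equation. Pighin also proves convergence of the averaged values for all targets when the control acts everywhere. His argument uses a gradient structure which \eqref{NS} does not have. Time-independent shapes in Navier--Stokes flows are studied in \cite{S,HKS}. We know of no earlier turnpike theorem for \eqref{NS} which covers all targets.

Several ingredients come from elsewhere. The passage from strong duality to a turnpike in time average is a dissipativity argument, see \cite{TZ}. The duality between Euler subsolutions and the constraint $\Id+\nabla q+\nabla q^\top\ge0$ was used by Brenier \cite{B} for the initial value problem. Subsolutions were introduced by De Lellis and Sz\'ekelyhidi \cite{DS}, and their approximation by time-dependent flows is well developed \cite{SW,DaS,ZZ}. In dimension three we adapt the Mikado flows of \cite{DaS} and the laminates of \cite{SW,CS}. Stationary weak Euler flows were constructed by Choffrut and Sz\'ekelyhidi \cite{CS}, and with source terms by Huang \cite{H}. It is shown in \cite{CS} that, in the plane and with the speed prescribed pointwise, the stationary relaxation is strictly smaller than the time-dependent one. We prescribe only the total energy, and close this gap by means of thin layers of very low pressure (Lemma \ref{oblique}).

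The results have limits. The control acts on the whole domain, there is no terminal cost, the estimates are not exponential, and we give no rate for $\varepsilon(\mu)$. We leave open the functional \eqref{J} with $s=0$ in dimension three, and the range $s\le1/2$ in the presence of a wall.

Section 2 fixes the notation. Section 3 introduces the control problems, the convex problem and its dual. Section 4 contains the construction of stationary flows. The turnpike theorems are proved in Section 5 for time-dependent controls and in Section 6 for time-independent ones. Section 7 contains the counterexamples.

\section{Mathematical Setting}

Let $d\in\{2,3\}$. Except in Section 7, we work in one of two settings:
\begin{itemize}
\item[(P)] $\Om=\T^d=\R^d/\Z^d$ and $0<s\le1$;
\item[(D)] $\Om\subset\R^d$ is a bounded domain of class $C^2$ and $1/2<s\le1$.
\end{itemize}
Let $\cV$ be the space of smooth divergence-free fields with compact support in $\Om$. On the torus we put no condition on the mean. As in \cite{T}, $H$ and $V$ are the closures of $\cV$ in $L^2$ and $H^1$, $P$ is the Leray projector, $A=-P\Delta$ has domain $H^2\cap V$, and $B(y)=P\Div(y\otimes y)$. The norm and scalar product of $L^2$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $Dq$ is the symmetric part of $\nabla q$.

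Put $\Lambda=\Id+A$ and $\|u\|_r=\|\Lambda^{r/2}u\|$, and let $H_r$ be the corresponding scale of spaces. Thus $H_1=V$ and $H_{-1}=V'$. The control norm in \eqref{J} is $\|\cdot\|_{-s}$. We use two standard facts. The embedding $H\subset H_{-s}$ is compact. In case (D), interpolation gives $H_s\subset H^s(\Om)^d$, and the elements of $H_s$ have zero trace, because $V$ is dense in $H_s$ and $s>1/2$.

\subsection{Nonstationary problem}
Let $\mu\in[0,1]$. A \emph{solution} on $(0,T)$ is a pair $(y,u)\in L^2(0,T;H)\times L^2(0,T;H_{-s})$ such that
\begin{equation}\label{weak}
\int_0^T\Big\{\chi'(y,q)+\chi\Big[\int_\Om y\otimes y:Dq+\langle u,q\rangle-\mu(y,Aq)\Big]\Big\}dt=0
\end{equation}
for all $q\in\cV$ and all $\chi\in C^1[0,T]$ with $\chi(0)=\chi(T)=0$.

Fix $y_0\in D(A)$. For each $\mu$ and $T$, the \emph{admissible pairs} may be any set of solutions which contains all those with
\[
y\in L^\infty(0,T;D(A))\cap H^1(0,T;H),\qquad y(0)=y_0 .
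\]
For instance, one may take the strong, the Leray--Hopf or the distributional solutions starting from $y_0$. Our results hold for each choice, with the same constants. In particular, the regularity problem in dimension three plays no role.

\subsection{Stationary problem}
A \emph{stationary pair} is a pair $(y,u)\in V\times H_{-s}$ with $\mu Ay+B(y)=u$. Equivalently, the square bracket in \eqref{weak} vanishes for all $q\in\cV$. We do not assume that $u$ determines $y$.

\subsection{Oscillating fields}
A \emph{profile} is a smooth function $a(x,\xi)$, compactly supported in $x\in\Om$ and $1$-periodic in $\xi$. Its average in $\xi$ is $\av a$. We evaluate profiles at $\xi=\la\theta(x)$, for large integers $\la$, in two situations. Either $\theta(x)=x$ and $\xi\in\T^3$, or $\theta$ is a smooth real function and $a$ is independent of $\xi$ at the critical points of $\theta$. It suffices that $\la\theta$ be defined modulo $1$, near the closure of the set of $x$ where $a$ depends on $\xi$.

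The symbol $O_\la$ stands for a family of smooth fields, supported in a fixed compact set, with $\la\|O_\la\|_{L^\infty}+\|\nabla O_\la\|_{L^\infty}$ bounded. Note that $a(x,\la\theta)O_\la=O_\la$.

\begin{lem}\label{osc}
As $\la\to\infty$, $a(x,\la\theta)+O_\la\rightharpoonup\av a$ in $L^2$. Let $\pi$ be a scalar profile and $M$ a matrix profile with $(\pa_\xi M)\nabla\theta=0$, or with $\Div_\xi M=0$ if $\theta(x)=x$. Then
\[
P\Div\big[M(x,\la\theta)+\pi(x,\la\theta)\Id+O_\la\big]\to P\Div\av M\quad\text{in }H_{-s}.
\]
\end{lem}

\begin{proof}
The first claim follows from Fourier expansion in $\xi$ and the Riemann--Lebesgue lemma on $\{\nabla\theta\ne0\}$. The term $\pi\Id$ is annihilated by $P\Div$. The divergence of the other terms is uniformly bounded, and converges to $\Div\av M$ in distributions. It therefore converges weakly in $L^2$, and $H\subset H_{-s}$ is compact.
\end{proof}

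\section{Optimal control problems and their relaxation}

\subsection{Evolutionary and stationary problems}
Fix $z\in L^2(\Om)^d$ and $k>0$, and set
\[
\ell(y,u)=\frac12\|y-z\|^2+\frac k2\|u\|_{-s}^2,\qquad J^T(y,u)=\int_0^T\ell(y(t),u(t))\,dt .
\]
Let $I^T_\mu$ be the infimum of $J^T$ over admissible pairs, and $I_\mu$ the infimum of $\ell$ over stationary pairs. We call an admissible pair $(y,u)$ and a stationary pair $(\hat y,\hat u)$ \emph{almost optimal} if
\[
J^T(y,u)\le I^T_\mu+1,\qquad \ell(\hat y,\hat u)\le I_\mu+1/T .
\]
Such pairs always exist, and they include all minimizers.

\subsection{The convex problem}
A \emph{subsolution} is a pair $(v,M)$, where $v\in\cV$ and $M$ is a smooth, compactly supported field of symmetric matrices with $M\ge v\otimes v$. Its force is $P\Div M$ and its Reynolds stress is $M-v\otimes v$. Subsolutions form a convex set, on which we consider the convex functional
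\[
J_*(v,M)=\frac12\int_\Om\tr M-(v,z)+\frac12\|z\|^2+\frac k2\|P\Div M\|_{-s}^2 .
\]
Let $I_*$ be its infimum. Then $0\le I_*\le\frac12\|z\|^2$, and $J_*(y,y\otimes y)=\ell(y,B(y))$ for $y\in\cV$.

\subsection{The dual problem}
For $q\in V$ put $G_q=\Id+2Dq$. This matrix has trace $d$, so $G_q\ge0$ implies $G_q\le d\,\Id$. On the convex set where $G_q\ge0$ a.e., define the concave function
\[
\cD(q)=\inf_{v\in H}\Big\{\frac12\int_\Om G_qv\cdot v-(v,z)\Big\}+\frac12\|z\|^2-\frac1{2k}\|q\|_s^2 .
\]
If $G_q$ is uniformly positive definite, the infimum is attained at the solution $v_q\in H$ of $P(G_qv_q)=Pz$. Put $u_q=-\Lambda^sq/k$. Completing the squares gives, for all $(y,u)\in H\times H_{-s}$,
\begin{equation}\label{square}
\ell(y,u)+\int_\Om y\otimes y:Dq+\langle u,q\rangle=\cD(q)+E_q(y,u),
\end{equation}
where
\[
E_q(y,u)=\frac12\int_\Om G_q(y-v_q)\cdot(y-v_q)+\frac k2\|u-u_q\|_{-s}^2\ge0 .
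\]

\begin{prop}\label{dual}
The forces of all minimizing sequences of $J_*$ converge in $H_{-s}$ to the same limit $\bar u$. The field $\bar q=-k\Lambda^{-s}\bar u$ belongs to $V$, and $\bar G:=G_{\bar q}\ge0$. There are $q_n\in\cV$, with each $G_{q_n}$ uniformly positive definite, such that
\[
q_n\to\bar q\ \text{ in }V,\qquad \cD(q_n)\to I_* .
\]
If $\bar G\ge\delta\,\Id$ on an open set $O\subset\Om$, with $\delta>0$, then $G_{q_n}\ge\frac\delta2\Id$ on each compact subset of $O$ for large $n$.
\end{prop}

\begin{proof}
\emph{Step 1.} Write $J_*=L+\frac k2\|F\|_{-s}^2$, where $L$ is affine and $F$ is the force. At the midpoint of two subsolutions, $J_*$ equals the mean of its two values minus $\frac k8\|F_1-F_2\|_{-s}^2$. This proves the first claim. Taking convex combinations of a minimizing sequence with any subsolution $(v,M)$, we find
\[
(1-t)\Big(I_*-\frac k2\|\bar u\|_{-s}^2\Big)+tL(v,M)+\frac k2\|\bar u+t(F-\bar u)\|_{-s}^2\ge I_*
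\]
for $0\le t\le1$. The derivative at $t=0$ gives
\begin{equation}\label{VI}
\frac12\langle\bar G,M\rangle-(v,z)+\frac12\|z\|^2-\frac1{2k}\|\bar q\|_s^2\ge I_*,
\end{equation}
where for the moment $\bar G=\Id+2D\bar q$ is a distribution.

Take $v=0$ and multiply $M\ge0$ by a large constant. This shows that $\bar G\ge0$. Its trace is $d$, so it is a bounded function. By Korn's inequality \cite{DL}, $\bar q\in H^1$. Since $\bar q\in H_s$, its trace vanishes in case (D). Hence $\bar q\in V$. Now \eqref{VI} with $M=v\otimes v$, and the density of $\cV$ in $H$, give $\cD(\bar q)\ge I_*$.

\emph{Step 2.} We construct $p_\eta\in\cV$ with $p_\eta\to\bar q$ in $V$ and $G_{p_\eta}\ge-o(1)\Id$ uniformly as $\eta\to0$. In case (P) we mollify $\bar q$.

In case (D), extend $\bar q$ by zero. Then $\bar G\ge0$ on $\R^d$. Since $\Delta\bar q=2\Div D\bar q$, the Calder\'on--Zygmund inequality gives $\bar q\in W^{1,4}(\R^d)$. Choose $m\in C_c^\infty(\R^d;\R^d)$ pointing strictly outwards on $\pa\Om$, and put
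\[
\Phi(x)=x+\eta m(x),\qquad q^\eta=(\adj\nabla\Phi)\,\bar q\circ\Phi .
\]
By the Piola identity, $q^\eta$ is divergence-free. Its support lies in $\Om$, at distance at least $2c\eta$ from $\pa\Om$, for some $c>0$. Moreover $\nabla q^\eta=(\nabla\bar q)\circ\Phi+r_\eta$ with $\|r_\eta\|_{L^4}\le C\eta$. Let $p_\eta$ be the mollification of $q^\eta$ at scale $c\eta$. The mollification of $r_\eta$ is $O(\eta^{1-d/4})$ uniformly, so $p_\eta$ has the required properties.

In both cases $G_{p_\eta}(x)$ is, up to a uniform $o(1)$, an average of values of $\bar G$ at distance $O(\eta)$ from $x$.

\emph{Step 3.} Fix $t\in(0,1)$. For small $\eta$ we have $G_{tp_\eta}\ge\frac{1-t}2\Id$, and therefore
\[
\|v_{tp_\eta}-v_{t\bar q}\|\le\frac2{1-t}\|(G_{tp_\eta}-G_{t\bar q})v_{t\bar q}\|\to0
\]
by bounded convergence in measure. Hence
\[
\cD(tp_\eta)\to\cD(t\bar q)\ge t\cD(\bar q)+(1-t)\cD(0)\ge tI_* .
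\]
A diagonal sequence $q_n=t_np_{\eta_n}$, with $t_n\to1$ and $\eta_n\to0$, satisfies $\liminf\cD(q_n)\ge I_*$ and the last assertion of the proposition. Finally, adding $\int M:Dq_n+(P\Div M,q_n)=0$ to $J_*(v,M)$ shows that $\cD(q_n)\le I_*$.
\end{proof}

\section{Stationary flows with prescribed force and energy}

\begin{thm}\label{real}
For every subsolution $(v,M)$ there are $y_n\in\cV$ such that
\[
y_n\rightharpoonup v\ \text{ in }H,\qquad B(y_n)\to P\Div M\ \text{ in }H_{-s},\qquad \limsup_n\|y_n\|^2\le\int_\Om\tr M .
\]
Consequently $I_*=\inf_{y\in\cV}\ell(y,B(y))$.
\end{thm}

Call a triple $(v,F,\mathcal E)\in H_{-s}\times H_{-s}\times\R$ \emph{attainable} if there are $y_n\in\cV$ with $y_n\to v$ and $B(y_n)\to F$ in $H_{-s}$, and $\limsup\|y_n\|^2\le\mathcal E$. The set of attainable triples is closed, and $\mathcal E$ may always be increased. A subsolution is attainable if $(v,P\Div M,\int\tr M)$ is. We have to show that all subsolutions are attainable.

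\subsection{The two-dimensional case}
A \emph{line field} is a unit vector field defined up to sign, and we write $\nabla^\perp=(-\pa_2,\pa_1)$. The zero vector counts as parallel to every direction. We begin with a stress directed along the streamlines.

\begin{lem}\label{aligned}
Let $e$ be a smooth line field on an open set $O\subset\Om$. Let $v\in\cV$ be parallel to $e$ on $O$, and let $0\le r\in C_c^\infty(O)$. Then $(v,\,v\otimes v+r\,e\otimes e)$ is attainable.
\end{lem}

\begin{proof}
Cover $\supp r$ by finitely many discs $O_j\subset O$, on which there are functions $\theta_j$ with $\nabla\theta_j\ne0$ and $e\cdot\nabla\theta_j=0$. Take $0\le\varphi_j\in C_c^\infty(O_j)$ with $\sum\varphi_j^2=1$ on $\supp r$. If $b_j=\varphi_j(r+\delta)^{1/2}$, then $\sum b_j^2\to r$ in $C^1$ as $\delta\to0$. It is thus enough to prove the following statement by induction on $N$:

\emph{If $b_j\in C_c^\infty(O_j)$ for $j\le N$, and $v\in\cV$ is parallel to $e$ wherever some $b_j\neq0$, then $(v,\,v\otimes v+\sum_{j\le N}b_j^2\,e\otimes e)$ is attainable.}

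The case $N=0$ is trivial. Let $\theta=\theta_N$ and $\beta=b_N/|\nabla\theta|$. Choose a smooth periodic $f$ which vanishes on an interval and has $\av{f'^2}=1$, and set
\[
v_\la=v+\la^{-1}\nabla^\perp\big(\beta f(\la\theta)\big)=W(x,\la\theta)+O_\la,\qquad W=v+\beta f'(\xi)\nabla^\perp\theta .
\]
Take smooth cutoffs $\eta\in C_c^\infty(O_N)$ and $\gamma(\xi)\not\equiv1$, with values in $[0,1]$, equal to $1$ on $\supp\beta$ and $\supp f$ respectively. Put
\[
\Gamma=(1-\eta\gamma)\av{(1-\eta\gamma)^2}^{-1/2},\qquad b_j^\la=b_j\,\Gamma(x,\la\theta)\quad(j<N).
\]
Wherever some $b_j^\la\ne0$ we have $v_\la=v$. By induction, $v_\la$ and
\[
M_\la=v_\la\otimes v_\la+\sum_{j<N}(b_j^\la)^2e\otimes e
\]
form an attainable subsolution. Up to $O_\la$, the field $M_\la$ has the profile $W\otimes W+\Gamma^2\sum_{j<N}b_j^2\,e\otimes e$. The $\xi$-derivative of this profile annihilates $\nabla\theta$, because $\beta v\cdot\nabla\theta=e\cdot\nabla\theta=0$. Its average is $v\otimes v+\sum_{j\le N}b_j^2\,e\otimes e$. Lemma \ref{osc} completes the induction.
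\end{proof}

The next lemma is the key step. It turns an oblique stress into an aligned one at no cost in energy. The streamlines are bent so as to cross thin layers almost at right angles. In these layers the stress is very large, and it is balanced by the pressure.

\begin{lem}\label{oblique}
Let $e$ and $n$ be smooth line fields on an open set $O\subset\Om$ which are nowhere orthogonal. Let $v\in\cV$ be parallel to $e$ on $O$, and let $0\le b\in C_c^\infty(O)$. Then $(v,\,v\otimes v+b\,n\otimes n)$ is attainable.
\end{lem}

\begin{proof}
As before, approximate $b$ by $\sum_{j\le N}\beta_j^2$. Here $0\le\beta_j\in C_c^\infty(O_j)$, and $n=\pm\nabla\theta_j/|\nabla\theta_j|$ on the disc $O_j\subset O$. We prove by induction on $N$ that
\begin{equation}\label{state}
\Big(v,\ v\otimes v+r\,e\otimes e+\sum_{j\le N}\beta_j^2\,n\otimes n\Big)
\end{equation}
is attainable for all $e$ and $v$ as in the statement, and all $0\le r\in C_c^\infty(O)$ which are positive on every $\supp\beta_j$. Letting $r\to0$ then gives the lemma. The case $N=0$ is Lemma \ref{aligned}.

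\emph{Choice of the profile.} Write $\theta=\theta_N$ and $\beta=\beta_N$. On $O_N$ take $n=\nabla\theta/|\nabla\theta|$ and $\tau=n^\perp$, and orient $e=e_nn+e_\tau\tau$ so that $e_n>0$. Put $v=\kappa e$ and $m=\kappa^2+r$. Choose $\delta>0$ with $(1+\delta)\kappa^2<m$ on $\supp\beta$. Then choose a smooth periodic $h$ with $\av h=0$, $\max h=1$ and $h\ge-\delta$. For $0\le\alpha<1$,
\[
\Big\langle\frac1{1-\alpha h}\Big\rangle-1=\alpha^2\Big\langle\frac{h^2}{1-\alpha h}\Big\rangle .
\]
This function of $\alpha$ has positive second derivative. It tends to $+\infty$ as $\alpha\to1$, since $1/(1-h)$ is not integrable. Its square root is therefore a smooth diffeomorphism from $[0,1)$ onto $[0,\infty)$. Applying the inverse to $\beta/(m^{1/2}e_n)$, we get a smooth function $\alpha(x)\in[0,1)$, with the same support as $\beta$, such that $\gamma(x,\xi)=1-\alpha(x)h(\xi)$ satisfies
\begin{equation}\label{gamma}
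0<\gamma\le1+\delta,\qquad\av\gamma=1,\qquad me_n^2\big(\av{1/\gamma}-1\big)=\beta^2 .
\end{equation}

\emph{The new subsolution.} Let $h_1$ be a periodic primitive of $h$, and set
\[
\Psi(x)=x+\la^{-1}\alpha\,h_1(\la\theta)\,\frac{e_\tau}{e_n|\nabla\theta|}\,\tau .
\]
For large $\la$, this map sends $O_N$ into itself. It is the identity outside $\supp\beta$. Since $\tau\otimes n$ has trace zero,
\[
\adj\nabla\Psi=\Id+(\gamma-1)\frac{e_\tau}{e_n}\,\tau\otimes n+O_\la,
\]
where $\gamma$ is evaluated at $(x,\la\theta)$. Consequently
\[
\tilde e:=(\adj\nabla\Psi)\,e\circ\Psi=e_nn+\gamma e_\tau\tau+O_\la .
\]
Define on $O_N$
\[
v_\la=(\kappa\circ\Psi)\,\tilde e,\qquad e_\la=\frac{\tilde e}{|\tilde e|},\qquad r_\la=\Big(\frac m\gamma-(\kappa\circ\Psi)^2\Big)|\tilde e|^2 .
\]
These fields equal $v$, $e$ and $r$ outside $\supp\beta$, and we extend them accordingly. By the Piola identity, $v_\la=(\adj\nabla\Psi)\,v\circ\Psi$ belongs to $\cV$. It is parallel to $e_\la$. For large $\la$ we have $e_\la\cdot n\ne0$, and $r_\la>0$ on $\supp\beta$ by the choice of $\delta$. The induction hypothesis thus applies to $v_\la$, $e_\la$, $r_\la$ and $\beta_1,\dots,\beta_{N-1}$.

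\emph{Passage to the limit.} On $O_N$ we have
\[
v_\la\otimes v_\la+r_\la\,e_\la\otimes e_\la=\frac m\gamma\,\tilde e\otimes\tilde e=M(x,\la\theta)+O_\la,
\]
with
\[
M=m\Big(\frac{e_n^2}\gamma\,n\otimes n+e_ne_\tau(n\otimes\tau+\tau\otimes n)+\gamma e_\tau^2\,\tau\otimes\tau\Big).
\]
Let $\pi=me_n^2(1/\gamma-1)$. Then $(M-\pi\Id)n=me_ne$ is independent of $\xi$, so Lemma \ref{osc} applies to $M-\pi\Id$. By \eqref{gamma}, $\av M=m\,e\otimes e+\beta^2n\otimes n$ and $v_\la\rightharpoonup v$. Hence the velocities, forces and energies converge to those of \eqref{state}.
\end{proof}

It remains to deal with the points where the stress is orthogonal to the flow. We shall confine the flow to channels, and change the stress so that this does not happen in the channels.

\begin{proof}[Proof of Theorem \ref{real} for $d=2$]
Identify $\R^2$ with $\C$. For $\sigma\in\C$ put
\[
S(\sigma)=\frac12\begin{pmatrix}\operatorname{Re}\sigma&\operatorname{Im}\sigma\\ \operatorname{Im}\sigma&-\operatorname{Re}\sigma\end{pmatrix},
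\qquad\text{so that}\qquad w\otimes w=S(w^2)+\tfrac12|w|^2\Id .
\]
The trace-free part of a matrix $R\ge0$ is $S(\sigma)$ with $|\sigma|\le\tr R$. It is therefore enough to show that
\[
\mathcal T(v,\sigma)=\Big(v,\ P\Div\big(v\otimes v+S(\sigma)\big),\ \int_\Om\big(|v|^2+|\sigma|\big)\Big)
\]
is attainable for all $v\in\cV$ and $\sigma\in C_c^\infty(\Om;\C)$. This triple depends continuously on $(v,\sigma)\in C^1\times H^1$. Points have zero $H^1$ capacity, so we may always multiply $\sigma$ by a cutoff which vanishes near a given finite set.

\emph{Step 1: reductions.} Add to $v$ a small element of $\cV$ which is constant near $\supp\sigma$. By Sard's theorem we may assume that $v$ has finitely many zeros in $\supp\sigma$. The suitable constants contain an open dense set, so on the torus we may also assume that $v$ has rational mean. After a cutoff, $v\ne0$ on $\supp\sigma$.

Write $\sigma=\chi\zeta v^2$, where $0\le\chi\in C_c^\infty(\{v\ne0\})$ and $\zeta$ is smooth on $\{v\neq0\}$. Let $K=\supp\chi$. After adding a small imaginary constant to $\zeta$, we may assume that the compact set $K_0=K\cap\{\operatorname{Im}\zeta=0\}$ has measure zero.

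\emph{Step 2: channels.} Fix $\delta>0$. Choose a smooth periodic $h$ which vanishes on an interval, with $\av h=1$ and $\av{h^2}\le1+\delta$. Choose a smooth periodic $f$ with $\av f=0$ and $f=1$ on $\supp h$. Finally choose a smooth $c(x)\ge0$ with $c>|\zeta|$ on $K_0$ and $\|f\|_{L^\infty}\int\chi c|v|^2\le\delta$.

Write $v=\nabla^\perp\psi$. On the torus, $\la\psi$ is well defined modulo $1$ when $\la$ is a multiple of a suitable integer. Set
\[
v_\la=h(\la\psi)\,v\in\cV,\qquad \omega_\la=\big(\zeta+c\,f(\la\psi)\big)v^2 .
\]
Up to a multiple of the identity,
\[
v_\la\otimes v_\la+S(\chi\omega_\la)=\big(h(\la\psi)^2+\chi c\,f(\la\psi)\big)\,v\otimes v+S(\sigma).
\]
Since $v\cdot\nabla\psi=0$, Lemma \ref{osc} shows that the first two components of $\mathcal T(v_\la,\chi\omega_\la)$ tend to $v$ and $P\Div(\av{h^2}v\otimes v+S(\sigma))$. The upper limit of the third is at most $(1+\delta)\|v\|^2+\int|\sigma|+\delta$. As $\delta$ is arbitrary, it suffices to show that $\mathcal T(v_\la,\chi\omega_\la)$ is attainable for each fixed $\la$.

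\emph{Step 3: the line fields.} Let $\omega=\omega_\la$ and $K_1=K\cap\{\la\psi\in\supp h\}$. On the compact set $K_1$ we have $\omega/v^2=\zeta+c$, so that
\begin{equation}\label{slit}
\omega/v^2\notin(-\infty,0]\quad\text{on }K_1 .
\end{equation}
Adding a small constant to $\omega$ preserves \eqref{slit}, and lets us assume that $\omega$ has finitely many zeros in $K$. Cut off $\chi$ near these zeros, and redefine $K$ and $K_1$ accordingly. Now $v$ and $\omega$ do not vanish on a neighborhood $O$ of $K$.

Let $n$ be the line field on $O$ with $n^2=\omega/|\omega|$, and let $b=\chi|\omega|$. Then $\mathcal T(v_\la,\chi\omega)$ is the triple of the subsolution $(v_\la,\,v_\la\otimes v_\la+b\,n\otimes n)$.

The open set $O_1=\{x\in O:\omega/v^2\notin(-\infty,0]\}$ contains $K_1$. On $O_1$ the angle $\vartheta=\frac12\operatorname{Arg}(v^2/\omega)\in(-\frac\pi2,\frac\pi2)$ is smooth, and $\exp(i\vartheta)n$ is parallel to $v$. Take $\eta\in C_c^\infty(O_1)$, with $0\le\eta\le1$ and $\eta=1$ near $K_1$, and put $e=\exp(i\eta\vartheta)n$. This line field is nowhere orthogonal to $n$. Each point of $K$ has a neighborhood on which $\eta=1$ or $v_\la=0$. Hence $v_\la$ is parallel to $e$ near $K$, and Lemma \ref{oblique} applies.
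\end{proof}

\subsection{The three-dimensional case}
We use Nash's decomposition in the form given in \cite[Section 2]{DaS}. For every compact set $\mathcal N$ of positive definite matrices, there are finitely many $\zeta_j\in\Z^3\setminus\{0\}$ and smooth functions $\Gamma_j$ such that
\begin{equation}\label{nash}
Q=\sum_j\Gamma_j(Q)^2\,\zeta_j\otimes\zeta_j\qquad\text{for all }Q\in\mathcal N .
\end{equation}
The stress will be carried by thin pipes, as in \cite{DaS}. The mean flow cannot cross these pipes, so we place it in a further pipe which fills almost all of the cell.

\begin{proof}[Proof of Theorem \ref{real} for $d=3$]
Fix $\delta>0$, and apply \eqref{nash} to
\[
\mathcal N=\big\{Q:\ \tfrac\delta2\Id\le Q\le(\|M\|_{L^\infty}+\delta)\Id\big\}.
\]

\emph{Step 1: rational velocities.} Take the standard triangulation of a cubic grid of mesh $1/N$. On each tetrahedron there is a unique constant vector with the same fluxes as $v$ through the four faces. These vectors form a divergence-free field, which converges uniformly to $v$ as $N\to\infty$.

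The matching of fluxes across faces is a linear system with rational coefficients. We can therefore perturb the nonzero vectors to rational ones and keep the divergence zero. This yields a compactly supported divergence-free field $w$, equal to $w_i\in\mathbb Q^3\setminus\{0\}$ on finitely many tetrahedra $S_i$ and to zero elsewhere, with
\[
|w-v|\le\delta,\qquad w\otimes w\le v\otimes v+\tfrac\delta4\Id .
\]

\emph{Step 2: pipes.} Choose pairwise disjoint closed geodesics in $\T^3$: one in each direction $\zeta_j$, and three in each coordinate direction $e_\alpha$. Let $\Sigma$ be their union. Since $w_i$ is rational, $\Sigma+\R w_i$ is a compact set of measure zero. Mollify and normalize the indicator function of the complement of a small neighborhood of this set. We obtain a smooth $f_i(\xi)$ which vanishes near $\Sigma$ and satisfies
\[
w_i\cdot\nabla f_i=0,\qquad\av{f_i}=1,\qquad(\av{f_i^2}-1)|w_i|^2\le\delta/4 .
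\]
Surround the geodesics by disjoint tubes on which all the $f_i$ vanish. In each tube take a smooth function which is supported there and invariant along the tube. Call these functions $\varphi_j$ for the direction $\zeta_j$, and $\varphi_{\alpha\beta}$, $\beta=1,2,3$, for the direction $e_\alpha$. For a large enough $L$ we can arrange that
\[
\av{\varphi_j}=0,\quad\av{\varphi_j^2}=1,\qquad\av{\varphi_{\alpha\beta}}=\delta_{\alpha\beta},\quad\av{\varphi_{\alpha\beta}^2}=L .
\]

\emph{Step 3: the profile.} Now that $L$ is fixed, choose a mollification $\tilde w\in\cV$ of $w$, and cutoffs $0\le\chi_i\le1$ supported in the interior of $S_i$, such that
\[
\|\tilde w-w\|\le\delta,\qquad L\|m\|^2\le\delta,\qquad\text{where }m=\tilde w-\sum_i\chi_iw_i .
\]
Let $\chi\in C_c^\infty(\Om)$, with $0\le\chi\le1$, be equal to $1$ on the supports of $M$ and $w$. The field $Q=M+\delta\Id-\sum_i\chi_i^2\av{f_i^2}w_i\otimes w_i$ takes values in $\mathcal N$. Define
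\[
W(x,\xi)=\sum_i\chi_if_i(\xi)w_i+\sum_{\alpha,\beta}m_\beta\,\varphi_{\alpha\beta}(\xi)e_\alpha+\sum_j\chi\,\Gamma_j(Q)\varphi_j(\xi)\zeta_j .
\]
For each $x$ the summands have disjoint supports in $\xi$, and each is invariant along its own direction. Hence $\Div_\xi W=0$ and $\Div_\xi(W\otimes W)=0$. Moreover
\[
\av W=\tilde w,\qquad\av{W\otimes W}=M+(\delta\chi^2+L|m|^2)\Id .
\]
Put $a=\curl_\xi(-\Delta_\xi)^{-1}(W-\tilde w)$. Then
\[
y_\la=\tilde w+\la^{-1}\curl\big[a(x,\la x)\big]=W(x,\la x)+O_\la
\]
belongs to $\cV$. By Lemma \ref{osc}, the triple $(\tilde w,\,P\Div M,\,\int\tr M+3\delta|\Om|+3\delta)$ is attainable. Let $\delta\to0$.
\end{proof}

\section{Turnpike property with time-dependent control}

\subsection{The tracking problem}
Let $q_n$ be given by Proposition \ref{dual}, add the term $q_0=0$, and write $E_n=E_{q_n}$.

\begin{lem}\label{lower}
There is $C>0$ such that, for all $n$, all $\mu\in[0,1]$, all $T\ge2$ and every solution $(y,u)$,
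\[
J^T(y,u)\ge T\,\cD(q_n)+\frac1C\int_0^TE_n(y,u)\,dt-C-\mu\|Aq_n\|\int_0^T\|y\|\,dt .
\]
\end{lem}

\begin{proof}
The quantities $\|q_n\|_V$, $\|Dq_n\|_{L^\infty}$ and $|\cD(q_n)|$ are bounded. By \eqref{square}, $E_n\le C(1+\ell)$. Put $\rho(t)=(1-\min\{t,T-t\})_+$ and $\chi=1-\rho^2$. Adding \eqref{weak} to $J^T$ and using \eqref{square}, we obtain
\[
J^T=\int_0^T\Big\{\rho^2\ell+\chi'(y,q_n)+\chi\big[\cD(q_n)+E_n-\mu(y,Aq_n)\big]\Big\}dt .
\]
The set $\{\rho>0\}$ has measure $2$. On this set, $|\chi'(y,q_n)|\le2\rho\|y\|\|q_n\|\le\frac12\rho^2\ell+C$. The remaining term $\frac12\rho^2\ell$ is at least $\rho^2(E_n/C-1)$, and the claim follows.
\end{proof}

We can now prove the main theorem.

\begin{thm}\label{main}
Assume {\rm(P)} or {\rm(D)}. Let $z\in L^2(\Om)^d$, $k>0$ and $y_0\in D(A)$. There are a constant $C$, a function $\varepsilon\ge0$ with $\lim_{\mu\to0}\varepsilon(\mu)=\varepsilon(0)=0$, and matrix fields $G_\mu\ge0$ of trace $d$, with $G_\mu\to G_0=\bar G$ in $L^2$, such that for all $\mu\in[0,1]$ and $T\ge2$
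\begin{equation}\label{values}
|I_\mu-I_*|\le\varepsilon(\mu),\qquad\Big|\frac{I^T_\mu}T-I_*\Big|\le\frac CT+\varepsilon(\mu).
\end{equation}
Moreover, all almost optimal pairs $(y,u)$ and $(\hat y,\hat u)$ satisfy
\begin{equation}\label{turnpike}
\|\hat u-\bar u\|_{-s}^2+\frac1T\int_0^T\Big\{\|u-\bar u\|_{-s}^2+\int_\Om G_\mu(y-\hat y)\cdot(y-\hat y)\Big\}dt\le\frac CT+\varepsilon(\mu).
\end{equation}
\end{thm}

\begin{proof}
By Theorem \ref{real} there are $w_n\in\cV$, with $w_0=0$, such that
\[
\delta_n:=\max\{\ell(w_n,B(w_n))-I_*,\ I_*-\cD(q_n)\}\to0 .
\]
In particular $\|w_n\|$ and $\|B(w_n)\|_{-s}$ are bounded. For $\mu>0$, let $n=n(\mu)$ be the largest integer $n\le1/\mu$ with $\|Aw_n\|+\|Aq_n\|\le\mu^{-1/2}$. Then $n(\mu)\to\infty$ as $\mu\to0$. For $\mu=0$, let $n$ be arbitrary. Put $\eta=\delta_n+\mu^{1/2}$.

The stationary pair $(w_n,\,\mu Aw_n+B(w_n))$ has cost at most $I_*+C\eta$. Consider the path equal to $(1-t)y_0$ on $[0,1]$, to $(t-1)w_n$ on $[1,2]$, and to $w_n$ afterwards. With the control defined by the equation, it is admissible. On $[1,2]$ this control is $w_n+(t-1)\mu Aw_n+(t-1)^2B(w_n)$, which is bounded in $H_{-s}$. The control on $[0,1]$ is bounded because $y_0\in D(A)$. Hence
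\begin{equation}\label{up}
I_\mu\le I_*+C\eta,\qquad I^T_\mu\le T(I_*+C\eta)+C .
\end{equation}

Fix $C_0$ such that $I_\mu+1\le C_0$ and $I^T_\mu+1\le C_0T$ for all $\mu$ and $T$. A solution with $J^T\le C_0T$ has $\int_0^T\|y\|\le CT$. Lemma \ref{lower} then gives
\begin{equation}\label{low}
J^T(y,u)\ge T(I_*-C\eta)-C+\frac1C\int_0^TE_n(y,u)\,dt .
\end{equation}
For a stationary pair with $\ell\le C_0$, identity \eqref{square} gives
\begin{equation}\label{lows}
\ell(\hat y,\hat u)=\cD(q_n)+E_n(\hat y,\hat u)-\mu(\hat y,Aq_n)\ge I_*-C\eta+E_n(\hat y,\hat u).
\end{equation}
From \eqref{up}--\eqref{lows} we get \eqref{values}, with $C\eta$ in place of $\varepsilon(\mu)$. For almost optimal pairs we also get
\[
E_n(\hat y,\hat u)+\frac1T\int_0^TE_n(y,u)\,dt\le\frac CT+C\eta .
\]
For $\mu>0$, the triangle inequality now yields \eqref{turnpike} with
\[
G_\mu=G_{q_n},\qquad\varepsilon(\mu)=C\big(\eta+\|u_{q_n}-\bar u\|_{-s}^2\big).
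\]
This tends to zero because $q_n\to\bar q$ in $V\subset H_s$. For $\mu=0$ we let $n\to\infty$ in the same inequalities. The fields $G_{q_n}$ are bounded and converge to $\bar G$ in measure, so the weighted term passes to the limit.
\end{proof}

The weight $G_\mu$ has an eigenvalue at least $1$ at every point, but its limit may be degenerate (see Remark \ref{degenerate}). We record two consequences for the states.

\begin{cor}
In the setting of Theorem \ref{main}, let $\mu_j\to0$ and $T_j\to\infty$, and let $(y_j,u_j)$ and $(\hat y_j,\hat u_j)$ be almost optimal.
\begin{enumerate}
\item If $\bar G$ is uniformly positive definite on an open set $O\subset\Om$, then $T_j^{-1}\int_0^{T_j}\|y_j-\hat y_j\|_{L^2(K)}^2dt\to0$ for every compact $K\subset O$.
\item For $z$ in a dense $G_\delta$ subset of $L^2(\Om)^d$, the fields $\hat y_j$ and $T_j^{-1}\int_0^{T_j}y_j\,dt$ converge weakly to the same limit, which does not depend on the sequences.
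\end{enumerate}
\end{cor}

\begin{proof}
The first claim follows from \eqref{turnpike} and the last assertion of Proposition \ref{dual}.

For the second, note that $\Phi(z)=\frac12\|z\|^2-I_*(z)$ is a supremum of affine functions, and $0\le\Phi\le\frac12\|z\|^2$. It is thus convex and continuous. Let $v$ be a weak limit point of either of the two bounded sequences. Evaluate the same pairs in the functional with another target $z'$. Lemma \ref{lower} for the target $z'$, with $j\to\infty$ and then $n\to\infty$, gives
\[
I_*(z')\le I_*(z)-(v,z'-z)+\tfrac12\|z'\|^2-\tfrac12\|z\|^2 .
\]
This means that $v\in\pa\Phi(z)$. By Mazur's theorem \cite{Ph}, a continuous convex function on a separable Banach space has a unique subgradient on a dense $G_\delta$ set.
\end{proof}

\subsection{General running costs in three dimensions}
Now consider
\[
\ell_g(y,u)=\int_\Om g(x,y(x))\,dx+\frac k2\|u\|_{-s}^2,
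\]
where, for some $C>0$ and all $x,x',a,a'$,
\begin{equation}\label{G}
\begin{gathered}
g(x,a)\ge|a|^2/C-C,\\
|g(x,a)-g(x',a')|\le C(1+|a|^2)|x-x'|+C(1+|a|+|a'|)|a-a'| .
\end{gathered}
\end{equation}
In this subsection $\Om=\T^3$, and $J^T$, $I^T_\mu$, $I_\mu$ and almost optimality refer to $\ell_g$. Put $I_g=\inf_{y\in\cV}\ell_g(y,B(y))$.

The next proposition says that a single stationary flow does as well as any statistical ensemble. It rests on the fact that two vectors of $\R^3$ have a common normal, as in \cite[Lemma 11]{CS}.

\begin{prop}\label{ensemble}
Let $Y$ be a random vector field on $\T^3$ with $\E\|Y\|^2<\infty$. Assume that $\E Y\in\cV$ and that $\E(Y\otimes Y)$ is smooth, and put $F=P\Div\E(Y\otimes Y)$. Then
\[
I_g\le\E\int_\Om g(x,Y)+\frac k2\|F\|_{-s}^2 .
\]
\end{prop}

\begin{proof}
Fix $\delta\in(0,1)$, and let $v=\E Y$ and $M=\E(Y\otimes Y)$. Approximate $Y$ in mean square by a field with finitely many values $a_1,\dots,a_N\in\mathbb Q^3$. Mollify the probabilities of these values, and perturb them to make them positive. We get smooth functions $p_i(x)>0$, with $\sum p_i=1$, such that
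\begin{equation}\label{inv}
\begin{gathered}
\Big\|v-\sum p_ia_i\Big\|+\Big\|M-\sum p_i\,a_i\otimes a_i\Big\|_{L^1}<\delta,\qquad\|P\Div M-F\|_{-s}<\delta,\\
\int_\Om\sum p_i\,g(x,a_i)<\E\int_\Om g(x,Y)+\delta .
\end{gathered}
\end{equation}
We now change $v\in\cV$, the smooth field $M$ and the $p_i$, preserving \eqref{inv}, so that all the integrals $\int p_ip_j$ with $i\ne j$ become arbitrarily small.

Fix $i\ne j$, and choose $\zeta\in\Z^3\setminus\{0\}$ orthogonal to $a_i$ and $a_j$. Let $\rho_\eta$ be a periodic mollifier of width $\eta$. With $t(x)=p_i/(p_i+p_j)$, put
\[
\Theta(x,\xi)=(1-\eta)\int_0^{t(x)}\rho_\eta(\xi-\xi')\,d\xi'+\eta\,t(x),\qquad h=(p_i+p_j)(\Theta-t).
\]
Then $\av h=0$, the functions $p_i+h$ and $p_j-h$ are positive, and the average of their product is $O(\eta)$. Let $h_1$ be a periodic primitive of $h$ in $\xi$. Evaluating at $\xi=\la\zeta\cdot x$, replace $p_i$ and $p_j$ by $p_i+h$ and $p_j-h$. Replace $M$ by $M+h(a_i\otimes a_i-a_j\otimes a_j)$, and $v$ by
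\[
v+\frac1{\la|\zeta|^2}\curl\big[h_1\,(a_i-a_j)\times\zeta\big]=v+h(a_i-a_j)+O_\la .
\]
By Lemma \ref{osc}, \eqref{inv} persists for large $\la$, and now $\int p_ip_j=O(\eta)$. In any other product $p_lp_m$ with $l\neq m$, at most one factor oscillates. Its integral therefore tends to its previous value. Treating the finitely many pairs in turn, we reach our goal.

Let $a(x)$ be the vector $a_i$ for the first index that maximizes $p_i(x)$. Since $1-\max p_i\le\sum_{i\ne j}p_ip_j$, we may assume that
\[
\|v-a\|+\|M-a\otimes a\|_{L^1}<2\delta,\qquad\int_\Om g(x,a)<\E\int_\Om g(x,Y)+2\delta .
\]
By \eqref{G}, $\|a\|$ is bounded independently of $\delta$. Hence $\|M-v\otimes v\|_{L^1}\le C\delta$. Put $\rho=(|M-v\otimes v|^2+\delta^2)^{1/2}$, with the Euclidean matrix norm. Then $(v,M+\rho\Id)$ is a subsolution. Theorem \ref{real} gives $y_n\in\cV$ with $B(y_n)\to P\Div M$ and
\[
\limsup\|y_n-v\|^2=\limsup\|y_n\|^2-\|v\|^2\le C\delta .
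\]
By \eqref{G}, $I_g\le\E\int g(x,Y)+C\delta^{1/2}+\frac k2(\|F\|_{-s}+\delta)^2$. Let $\delta\to0$.
\end{proof}

\begin{thm}\label{general}
Let $\Om=\T^3$, $0<s\le1$, $k>0$ and $y_0\in D(A)$, and assume \eqref{G}. Let $\mu\to0$ and $T\to\infty$, at any relative speed. Then $I_\mu\to I_g$ and $I^T_\mu/T\to I_g$, and almost optimal pairs satisfy
\[
\frac1T\int_0^T\|u(t)-\hat u\|_{-s}^2\,dt\to0 .
\]
\end{thm}

\begin{proof}
The competitors used for \eqref{up}, with a fixed element of $\cV$ in place of $w_n$, show that
\begin{equation}\label{upg}
\limsup\ell_g(\hat y,\hat u)\le I_g,\qquad\limsup J^T(y,u)/T\le I_g .
\end{equation}
In particular both pairs are bounded in mean square.

Fix $\eta\in(0,1)$. Let $\tau$ be a random variable with density $\chi\in C_c^\infty(0,1)$, where $0\le\chi\le1+\eta$. Note that $\|\chi-1\|_{L^2(0,1)}^2\le\eta$. Let $X$ be an independent random vector with a smooth density $\rho$ supported in the ball of radius $\eta$. Let $Y$ be $\hat y(\cdot-X)$ or $y(T\tau,\cdot-X)$, each with probability $1/2$.

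The first two moments of $Y$ are smooth. By the two equations,
\[
P\Div\E(Y\otimes Y)=\tfrac12\,\rho*\big(\hat u+\E\,u(T\tau)\big)+r,\qquad\|r\|\le C_\eta(\mu+1/T).
\]
Convolution with $\rho$ does not increase $\|\cdot\|_{-s}$. Put $b=\frac12\big(\hat u+\frac1T\int_0^Tu\,dt\big)$. Proposition \ref{ensemble} and \eqref{G} give
\[
I_g\le\frac12\int_\Om g(x,\hat y)+\frac1{2T}\int_0^T\!\!\int_\Om g(x,y)+\frac k2\|b\|_{-s}^2+C\eta^{1/2}+o(1).
\]
On the other hand,
\begin{align*}
\frac12\|\hat u\|_{-s}^2+\frac1{2T}\int_0^T\|u\|_{-s}^2-\|b\|_{-s}^2
&=\frac12\|\hat u-b\|_{-s}^2+\frac1{2T}\int_0^T\|u-b\|_{-s}^2\\
&\ge\frac1{4T}\int_0^T\|u-\hat u\|_{-s}^2 .
\end{align*}
Therefore
\[
I_g+\frac k{8T}\int_0^T\|u-\hat u\|_{-s}^2\le\frac12\Big(\ell_g(\hat y,\hat u)+\frac{J^T(y,u)}T\Big)+C\eta^{1/2}+o(1).
\]
Since $\eta$ is arbitrary, all the claims follow from \eqref{upg}.
\end{proof}

\section{Turnpike property with time-independent control}

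We return to the tracking functional. At small viscosity a constant force may drive a very complicated flow. The next result shows that such a flow cannot do asymptotically better than the stationary design, and that it can match this design only if the force is close to $\bar u$.

\begin{thm}\label{const}
Assume {\rm(P)} or {\rm(D)}, and let $z\in L^2(\Om)^d$ and $k>0$. There are $C$ and $\varepsilon$ as in Theorem \ref{main} with the following property. Let $\mu\in[0,1]$ and $T\ge2$, and let $(y,u)$ be a solution with $u$ independent of time and with any initial state. Then
\[
\frac{J^T(y,u)}T\ge I_\mu-\frac CT-\varepsilon(\mu).
\]
If $J^T(y,u)\le T(I_\mu+\delta)$ for some $\delta\in[0,1]$, then
\[
\|u-\bar u\|_{-s}^2\le C\Big(\delta+\frac1T\Big)+\varepsilon(\mu).
\]
\end{thm}

\begin{proof}
If $J^T>T(I_\mu+1)$ there is nothing to prove. Otherwise \eqref{low} applies, since it does not involve the initial state. Combine it with the first inequality in \eqref{up} and with $E_n\ge\frac k2\|u-u_{q_n}\|_{-s}^2$. If $\mu=0$, let $n\to\infty$.
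\end{proof}

\begin{rem}
Stationary pairs are solutions of this kind. Hence, if $J^T/T$ is minimized over constant controls and free initial states, the value tends to $I_*$ and the almost optimal controls tend to $\bar u$, as $\mu\to0$ and $T\to\infty$. We do not claim that the value $I_*$ can be reached by constant controls from a prescribed $y_0$. The stationary flows of Section 4 may be unstable.
\end{rem}

\section{Sharpness of the assumptions}

In this section $\Om=\T^d$, and we also allow $s=0$.

\begin{thm}\label{sharp}
In each of the following cases there are data such that, for every $y_0\in D(A)$,
\begin{equation}\label{gap}
\liminf_{\mu\to0^+}\Big(I_\mu-\limsup_{T\to\infty}\frac{I^T_\mu}T\Big)>0 .
\end{equation}
\begin{itemize}
\item[(a)] $d=2$, $0\le s\le1$, and a running cost satisfying \eqref{G};
\item[(b)] $d=3$, $s=0$, and a running cost satisfying \eqref{G};
\item[(c)] $d=2$, $s=0$, and the tracking functional with a smooth divergence-free target.
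\end{itemize}
\end{thm}

\begin{proof}
We exploit Galilean invariance, which the stationary problem lacks. In each case we shall choose a function $g(x_2,a)$ and a field $Y\in D(A)$, and use the running cost $g(x_2,a-Ue_1)$ with $U$ large.

The field $Ue_1+Y(x-Ute_1)$ solves the equations with the control $(\mu AY+B(Y))(x-Ute_1)$. It can be reached from $y_0$ at finite cost. Hence, for every $U$,
\[
\limsup_{\mu\to0}\,\limsup_{T\to\infty}I^T_\mu/T\le\ell_0:=\ell_g(Y,B(Y)).
\]
Suppose that \eqref{gap} fails for all $U$. Then there is a sequence of stationary pairs $(y,u)=(Ue_1+w,u)$, with $U\to\infty$ and $\mu\to0^+$, such that
\begin{equation}\label{contra}
\limsup\ell_g(w,u)\le\ell_0 .
\end{equation}
The norms $\|w\|$ and $\|u\|_{-s}$ are bounded. Put $f=B(y)=U\pa_1w+B(w)$. We first derive two constraints on this sequence.

\emph{The transversal velocity.} Let $d=2$ and $m=\int w_2$. As $u$ has mean zero, the energy identity gives $\mu\|\nabla y\|\le C\|u\|_{-1}$. Thus $f$ is bounded in $V'$. Since $\pa_1\curl w=\Delta w_2$,
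\[
U(w_2-m)=\Delta^{-1}\curl f-\Delta^{-1}\curl\Div(w\otimes w).
\]
The right side is bounded in weak $L^1$, by the Calder\'on--Zygmund theorem. Hence $w_2-m\to0$ in measure. It is bounded in $L^2$, so
\begin{equation}\label{w2}
w_2-m\to0\quad\text{in }L^1 .
\end{equation}

\emph{The Bernoulli function.} Let $s=0$. Then $y\in H^2$ by elliptic regularity. The pressure $p=-\Delta^{-1}\Div\Div(w\otimes w)$ is bounded in weak $L^1$. Therefore
\[
h:=\frac1U\Big(p+\frac{|y|^2-U^2}2\Big)=w_1+\frac1U\Big(p+\frac{|w|^2}2\Big)
\]
satisfies $h-w_1\to0$ in measure. The function $h$ belongs to $H^2$, and obeys the classical identities
\begin{equation}\label{head}
y\cdot\nabla h=\frac{f\cdot y}U,\qquad y\cdot\nabla h-\mu\Delta h=F:=\frac{u\cdot y-\mu|\curl y|^2}U .
\end{equation}
Since $\mu\|\curl y\|^2=(u,y)$, we have $\|F\|_{L^1}\le2\|u\|+o(1)$.

\emph{Case (a).} Take
\[
Y=(-2,1)\cos2\pi(x_1+2x_2)+(-1,2)\cos2\pi(2x_1+x_2).
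\]
Its stream function is an eigenfunction of $\Delta$, so $B(Y)=0$. Also $\|Y\|^2=5$, $|Y_i|\le3$, and
\[
\int_0^1Y_2^3\,dx_1=\tfrac32\cos6\pi x_2,\qquad\int_0^1Y_2Y_1^2\,dx_1=3\cos6\pi x_2 .
\]
Let $g=\frac1{10}|a|^2-\beta(a_2)\cos6\pi x_2$, where $\beta\in C_c^\infty(\R)$ and $\beta(t)=t^3$ on $[-3,3]$. Then $\ell_0=-1/4$. But \eqref{w2} gives $\int\beta(w_2)\cos6\pi x_2\to0$, which contradicts \eqref{contra}.

\emph{Case (b).} Use the same $Y$, with third component zero. Let $g=\frac1{10}|a|^2-a_2\beta(a_1)\cos6\pi x_2$, where now $\beta\in C_c^\infty(-4,4)$ and $\beta(t)=t^2$ on $[-3,3]$. Then $\ell_0=-1$ for every $k$.

Let $T_N$ denote truncation at the levels $\pm N$. Testing the second identity in \eqref{head} with $T_4(h)$ gives $\mu\int_{|h|<4}|\nabla h|^2\le4\|F\|_{L^1}$. Testing it with $\beta'(h)\varphi$, where $\varphi=(6\pi)^{-1}\sin6\pi x_2$, gives
\[
\int w_2\beta(h)\varphi'=\mu\int\beta''(h)|\nabla h|^2\varphi-\mu\int\beta(h)\varphi''-\int F\beta'(h)\varphi .
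\]
Since $\beta(h)-\beta(w_1)\to0$ in $L^2$, we get $|\int w_2\beta(w_1)\varphi'|\le C_\beta\|u\|+o(1)$, with $C_\beta$ depending only on $\beta$. Thus $\liminf\ell_g(w,u)\ge-C_\beta^2/(2k)$. This contradicts \eqref{contra} if $k\ge C_\beta^2$.

\emph{Case (c).} Let $k=1$ and $c=(1,1)$. The Lamb--Chaplygin dipole \cite{MH} is a stationary Euler flow $c+\nabla^\perp\phi$ on $\R^2$ with the following properties. Outside the unit disc, $\phi$ is harmonic and homogeneous of degree $-1$. The vorticity $\omega=\Delta\phi$ is Lipschitz. In the disc it is a nonzero multiple of $J_1(j|x|)\,x\cdot c^\perp/|x|$, where $j$ is the first positive zero of the Bessel function $J_1$.

In particular $\int x_2\omega\ne0$. We can therefore choose $\Theta\in C_c^\infty(-1,1)$ with $\int\Theta'^2=1$ and $\kappa:=\int\Theta(x_2)\omega\,dx>0$. Let $\chi$ be a cutoff supported in $|x|<1/2$ and equal to $1$ on $|x|\le1/4$. For small $r>0$, define on $\T^2$
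\[
Y=c+\nabla^\perp\big(r\chi(x)\phi(x/r)\big),\qquad\Theta_r(x_2)=r^{1/2}\Theta(x_2/r),\qquad Z=\Theta_r',
\]
and put $g=\frac12|a-c-Z(x_2)e_1|^2$. We have $\|Z\|=1$, $\|\Theta_r\|=C_1r$ and $\|Y-c\|=O(r)$.

In the annulus $1/4\le|x|\le1/2$, the velocity perturbation and the pressure of the rescaled dipole are $O(r^2)$ in $C^1$. Hence $\|B(Y)\|=O(r^2)$. Moreover
\[
(Ze_1,Y-c)=\int\Theta_r\curl Y=\kappa r^{3/2}+O(r^2).
\]
It follows that $\ell_0=\frac12-\kappa r^{3/2}+O(r^2)$. Fix $r$ so small that $\ell_0<\frac12(1-C_1^2r^2)$.

The first identity in \eqref{head} gives
\[
-\int T_N(h)\,w_2Z=\int_{|h|<N}\Big(f_1+\frac{f\cdot w}U\Big)\Theta_r .
\]
Let $t=\int w_1Z$. By \eqref{w2}, the left side is $-mt+O(1/N)+o(1)$. On $\T^2$ we have $(Ay,B(y))=0$, so $\|f\|\le\|u\|$. Letting $N\to\infty$, we obtain $|mt|\le C_1r\|u\|+o(1)$. Finally,
\begin{equation}\label{mt}
\|w-c-Ze_1\|^2\ge(t-1)^2+(m-1)^2=(t+m-1)^2+1-2mt .
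\end{equation}
Thus
\[
2\ell_g(w,u)\ge1-2C_1r\|u\|+\|u\|^2-o(1)\ge1-C_1^2r^2-o(1),
\]
which contradicts \eqref{contra}.
\end{proof}

\begin{rem}\label{degenerate}
The same dipole shows that Theorem \ref{main} covers cases in which $\bar G$ is not uniformly positive definite. On $\T^2$ take $0<s\le1$, $z=c+Ze_1$ and $k=r^{-2}$. Then $I_*=I_0\le\ell(Y,B(Y))=\frac12-\kappa r^{3/2}+O(r^2)$.

If $\bar G$ were uniformly positive definite, \eqref{turnpike} would force all stationary minimizing sequences for $\mu=0$ to have the same strong limit $w$. This limit would be independent of $x_1$, so $w_2=m$ would be constant. Testing $B(w)=\bar u$ with $\Theta_re_1$ would give $|mt|\le2\|\bar u\|_{-s}$. By \eqref{mt}, we would have $I_*\ge\frac12-2r^2$, which is false for small $r$.
\end{rem}

\end{document}
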